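# A SHORT PROOF THAT EFFICIENT SOLUTIONS ARE OVERTAKING OPTIMAL UNDER TOTAL COST REACHABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We simplify the proof of a theorem of Schochetman and Smith on deterministic, non-stationary, discrete time infinite horizon optimization. State and action spaces are compact, transitions are continuous, and costs are continuous and non-negative. Total costs may diverge. The theorem states that the efficient, overtaking optimal and weakly overtaking optimal solutions coincide if the cost of steering from any feasible path to any other tends to zero with the horizon. Its principal case is that in which steering takes bounded time and the discounted period costs tend uniformly to zero. We derive the theorem, together with its companion on average optimality, from a single identity. In the principal case, the same identity shows that overtaking optima exist, without the maximum theorem and without the additional continuity hypothesis used in the original existence proof.

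## 1. Introduction

When every infinite sequence of decisions has infinite total cost, strategies must be ranked by their finite horizon costs. An *efficient* strategy is a cheapest way of arriving at each state that it visits. An *overtaking optimal* strategy is, in the limit, no more costly than any competitor, whatever states the competitor visits. Schochetman and Smith (2005a), cited below as SS, proved that these notions agree under *total cost reachability*. This condition holds, in particular, under *bounded time reachability* when the discounted period costs tend uniformly to zero. With a further continuity hypothesis, they concluded that overtaking optima exist.

Their complete result rests on four separate arguments.

- Efficiency implies overtaking optimality by a splicing argument (SS, Theorem 4.3).
- Weakly overtaking optimality implies efficiency by a continuous time theorem of Halkin (1974), whose adaptation is left to the reader (SS, Theorem 3.6).
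- Efficiency implies average optimality by a second splicing argument, within a proof by contradiction and cases (SS, Theorem 4.2).
- Efficient strategies exist by Berge's maximum theorem and his theorem on images of compact sets under upper semi-continuous set-valued mappings (SS, Theorem 3.4).

We use one argument for all four purposes. Given a strategy $x$, follow a competitor for a time, steer to the state of $x$ at time $N$, and follow $x$ from then on. The cost difference between this strategy and $x$ is *the same at every horizon $n\ge N$*. Efficiency fixes its sign at $n=N$. Weakly overtaking optimality fixes its sign as $n\to\infty$. Optimality for a finite horizon $n\geq N$ fixes its sign at that $n$. Thus all three properties give the same inequality (Lemma 3.1), and the conclusions follow by taking limits. Under bounded time reachability, the error term in the inequality has a bound independent of the strategies. The inequality therefore passes to limits of finite horizon optima, which removes both the set-valued analysis and the hypothesis it required.

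The ingredients have the following sources. The splice up to time $N$ and the estimate in Lemma 4.1 are due to SS. Their proof of the single implication from efficiency to overtaking optimality was already short, and it is case (a) of Lemma 3.1. The saving here is that the rest of the theorem comes from the same computation. The observation that an improvement made before time $N$ persists afterwards is the principle of optimality, as used by Halkin (1974). Average optimality of efficient strategies goes back to Schochetman and Smith (1998), and the use of open mappings in Theorem 3.3 to Schochetman and Smith (2005b).

Taking limits of finite horizon optima is also a standard method; see Cai and Nitta (2008) and Khlopin (2011, Proposition 1). The closest later existence result appears to be that of Zaslavski (2010), for time-dependent, non-concave objectives on a compact metric space. As we recall it, that result also assumes vanishing objectives and fixed time controllability, although we have not been able to compare its full text. We therefore make no priority claim for existence under hypotheses of this kind. We know of no later proof of the equivalence theorem of SS.

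Section 2 describes the model. Section 3 defines the criteria and proves the basic inequality. Section 4 applies it under the reachability conditions to obtain the main results (Theorems 4.2 and 4.3), and gives two examples concerning existence. No result from the works cited is used in the proofs.

## 2. Problem Formulation

The model is that of SS. Let $S_0=\{s_0\}$. For each period $j\ge1$, we are given:

- non-empty compact metric spaces $Y_j$ of decisions and $S_j$ of states;
- a closed set $F_j\subseteq S_{j-1}\times Y_j$ of feasible state-decision pairs, in which every state of $S_{j-1}$ occurs;
- a continuous transition function $f_j$ from $F_j$ onto $S_j$;
- a continuous cost function $c_j:F_j\to[0,\infty)$, with maximum $\|c_j\|$.

A discount factor $0<\alpha\le1$ is fixed throughout and omitted from the names of costs and optimal sets.

Let $X_0=\prod_{j\ge1}Y_j$, which is compact and metrizable in the product topology. Put $s_0(x)=s_0$ and $C_0(x)=0$. Recursively, let

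$$X_N=\{x\in X_{N-1}:(s_{N-1}(x),x_N)\in F_N\},$$

and, for $x\in X_N$, let

$$s_N(x)=f_N(s_{N-1}(x),x_N),\qquad C_N(x)=\sum_{j=1}^N\alpha^{j-1}c_j(s_{j-1}(x),x_j).$$

By induction, $X_N$ is closed, and $s_N$ and $C_N$ are continuous on it and depend only on the first $N$ decisions. The set of *feasible strategies* is $X=\bigcap_N X_N$. Since every state admits a feasible decision, the first $N$ decisions of a member of $X_N$ can be continued to a member of $X$. In particular, $X$ is non-empty and compact.

If $u\in X_N$, $v\in X$ and $s_N(u)=s_N(v)$, write

$$(u\mid_N v)=(u_1,\dots,u_N,v_{N+1},v_{N+2},\dots).$$

By the recursion, this strategy is feasible. It has the states and period costs of $u$ through period $N$, and those of $v$ afterwards.

Finally, for each $n$, choose any minimizer $x^n$ of $C_n$ on $X$. Let $x^*\in X$ be the limit of any convergent subsequence of $(x^n)$. Both choices are possible by compactness.

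## 3. Optimality Criteria

For $x\in X$, let $C(x)=\lim_N C_N(x)$ and $A(x)=\limsup_N C_N(x)/N$, and put $A^*=\inf_{x\in X}A(x)$. A strategy $x\in X$ is

- *strongly optimal* if $C(x)<\infty$ and $C(x)\le C(y)$ for all $y\in X$;
- *overtaking optimal* if $\liminf_N[C_N(y)-C_N(x)]\ge0$ for all $y\in X$;
- *weakly overtaking optimal* if $\limsup_N[C_N(y)-C_N(x)]\ge0$ for all $y\in X$;
- *efficient* if $C_N(x)\le C_N(y)$ for all $N$ and all $y\in X$ with $s_N(y)=s_N(x)$;
- *average optimal* if $A(x)=A^*<\infty$.

The corresponding sets are denoted by $X^s$, $X^o$, $X^w$, $X^e$ and $X^a$.

For $x,y\in X$, a *link from $y$ to $x$ at horizon $N$* is a pair $(K,z)$ such that

$$0\le K\le N,\qquad z\in X,\qquad s_K(z)=s_K(y),\qquad s_N(z)=s_N(x).$$

Its *cost* is $C_N(z)-C_K(z)\geq 0$. Let $d_N(y,x)$ be the infimum of these costs. It is finite, because $(0,x)$ is always a link. It is zero if $s_N(y)=s_N(x)$, because $(N,x)$ is then a link.

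**3.1 Lemma.** *Let $x\in X$ and $N\ge1$. Suppose that at least one of the following holds:*

*(a) $x$ is efficient;*

*(b) $x$ is weakly overtaking optimal;*

*(c) $x$ minimizes $C_n$ on $X$ for some $n\ge N$.*

*Then*

$$C_N(x)\le C_N(y)+d_N(y,x),\qquad\forall y\in X.\tag{1}$$

*Proof.* Let $(K,z)$ be a link from $y$ to $x$ at horizon $N$, and put $w=((y\mid_K z)\mid_N x)$. Then $w\in X$, $s_N(w)=s_N(x)$, and

$$C_n(w)-C_n(x)=C_K(y)+[C_N(z)-C_K(z)]-C_N(x),\qquad\forall n\ge N.\tag{2}$$

The right side does not depend on $n$. It is non-negative: take $n=N$ in case (a), the upper limit as $n\to\infty$ in case (b), and the given $n$ in case (c). Since $C_K(y)\le C_N(y)$, taking the infimum over links gives (1). $\square$

**3.2 Corollary.** $X^s\subseteq X^o\subseteq X^w\subseteq X^e$.

*Proof.* If $x\in X^s$ and $y\in X$, then $C_N(y)-C_N(x)\to C(y)-C(x)\in[0,\infty]$. The second inclusion is immediate. The third is Lemma 3.1(b), applied to those $y$ with $s_N(y)=s_N(x)$. $\square$

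The next theorem is not used in the proofs of section 4. We include it so that the existence result of SS is recovered even when bounded time reachability fails. They assume that each set-valued mapping $s\twoheadrightarrow s_N^{-1}(s)$ is continuous. Only lower semi-continuity is needed. By definition, this means that $\{s:s_N^{-1}(s)\cap U\ne\emptyset\}=s_N(U)$ is open for every open $U\subseteq X_N$.

**3.3 Theorem.** *If each $s_N:X_N\to S_N$ is an open mapping, then $X^e$ is compact and contains $x^*$.*

*Proof.* Let $E_N$ be the set of $x\in X$ such that $C_N(x)\le C_N(y)$ for all $y\in X$ with $s_N(y)=s_N(x)$. Put $U_t=\{y\in X_N:C_N(y)<t\}$. Since members of $X_N$ can be feasibly continued,

$$X\setminus E_N=\bigcup_{t\in\mathbb R}\{x\in X:C_N(x)>t,\ s_N(x)\in s_N(U_t)\}.$$

This set is open in $X$, so $E_N$ is closed. By Lemma 3.1(c), $x^n\in E_N$ for all $n\ge N$. Hence $x^*$ belongs to the closed set $\bigcap_N E_N=X^e$. $\square$

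## 4. Reachability Conditions

The three reachability conditions of SS are as follows.

**Bounded Time Reachability (BTR):** There is a positive integer $R$ such that, for all $x,y\in X$ and $K\ge1$, some $L\in\{K,\dots,K+R\}$ and some $u\in X_L$ satisfy $s_K(u)=s_K(y)$ and $s_L(u)=s_L(x)$.

**Total Cost Reachability (TCR):** $d_N(y,x)\to0$ for all $x,y\in X$.

**Average Cost Reachability (ACR):** $d_N(y,x)/N\to0$ for all $x,y\in X$.

SS state the last two by requiring, for each $x$, $y$ and $\epsilon>0$, a link of cost less than $\epsilon$ (respectively, $N\epsilon$) at every sufficiently large horizon $N$. These are the same conditions, since $d_N$ is the infimum of the link costs. No uniformity in $x$ and $y$ is assumed. Clearly (TCR) implies (ACR).

When (BTR) holds, put

$$\delta_N=\sum_{j=\max(1,\,N-R+1)}^{N}\alpha^{j-1}\|c_j\|.$$

**4.1 Lemma.** *Suppose (BTR) holds. Then $d_N(y,x)\le\delta_N$ for all $x,y\in X$ and $N\geq1$. Moreover:*

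*(i) if $\alpha^{j-1}\|c_j\|\to0$, then $\delta_N\to0$, so (TCR) holds;*

*(ii) if $\alpha^{j-1}\|c_j\|/j\to0$, then $\delta_N/N\to0$, so (ACR) holds.*

*Proof.* If $N\le R$, use the link $(0,x)$. Otherwise, apply (BTR) with $K=N-R$ to obtain $L\leq N$ and $u$, and use the link $(K,(u\mid_L x))$. In either case, the cost is at most $\delta_N$. The limits follow because $\delta_N$ has at most $R$ terms, with indices $N-R<j\le N$. $\square$

We now obtain Theorems 4.2 and 4.3 of SS.

**4.2 Theorem.**

*(i) If (TCR) holds, then $X^s\subseteq X^o=X^w=X^e$.*

*(ii) If (ACR) holds, in particular if (TCR) holds, and $A^*<\infty$, then $X^e\subseteq X^a$.*

*Proof.* Let $x\in X^e$ and $y\in X$, so that (1) holds for every $N$. Under (TCR), letting $N\to\infty$ in (1) gives $\liminf_N[C_N(y)-C_N(x)]\ge0$. Thus $X^e\subseteq X^o$, and Corollary 3.2 gives (i). Under (ACR), dividing (1) by $N$ and taking upper limits gives $A(x)\le A(y)$. This proves (ii). $\square$

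Under the hypothesis of Theorem 3.3, $X^e$ is non-empty, so parts (i) and (ii) also yield the existence conclusions of SS. In the principal case, that hypothesis is unnecessary.

**4.3 Theorem.** *Suppose (BTR) holds and $\alpha^{j-1}\|c_j\|\to0$. Then*

$$X^o=X^w=X^e=\Big\{x\in X:\ C_N(x)\le\min_{y\in X}C_N(y)+\delta_N,\ \ \forall N\ge1\Big\}.$$

*This set is compact and contains $x^*$. In particular, overtaking optimal strategies exist.*

*Proof.* Call the set on the right $Z$. It is closed, and hence compact. Lemmas 3.1(a) and 4.1 give $X^e\subseteq Z$, and $\delta_N\to0$ gives $Z\subseteq X^o$. The equalities now follow from Corollary 3.2.

Fix $N$. By Lemmas 3.1(c) and 4.1, every $x^n$ with $n\ge N$ satisfies the $N$th inequality defining $Z$. Since $C_N$ is continuous, so does $x^*$. Thus $x^*\in Z$. $\square$

The first example below shows that Theorem 4.3 covers problems for which the continuity hypothesis of SS fails. The second shows that (TCR) alone does not imply existence. In both, $\alpha=1$.

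**4.4 Example.** For $j\ge1$, let $Y_j=S_j=[0,1]$, let every decision be feasible, and put

$$f_j(s,u)=\max(0,2u-1),\qquad c_j(s,u)=\frac{1+u}{j}.$$

The next state does not depend on the present one, so (BTR) holds with $R=1$. Also, $\|c_j\|=2/j\to0$, while every total cost is infinite. Hence Theorem 4.3 applies. However, $s_N$ maps the open set $\{x:x_N<1/2\}$ onto $\{0\}$, so $s\twoheadrightarrow s_N^{-1}(s)$ is not lower semi-continuous for any $N\geq1$.

**4.5 Example.** For $j\geq1$, let $S_j=\{0\}\cup\{1/n:n\ge j\}$. In period 1, choose any state of $S_1$, at cost 1. In each period $j\ge2$, there is only one decision. It moves the state $1/(j-1)$ to $0$ at cost $1/(j-1)$, and leaves every other state unchanged at cost 1. These data are continuous because $1/(j-1)$ is isolated in $S_{j-1}$.

Every strategy eventually stays at $0$. Thus, for each $x,y\in X$, we have $d_N(y,x)=0$ for all large $N$, and (TCR) holds. At any time $N>n$, the strategy that chooses $1/n$ is at state $0$ and has paid $N-1+1/n$. The strategy that chooses $0$ has paid $N$. Hence the choice $1/n$ is beaten at time $n+2$ by the choice $1/(n+1)$, and the choice $0$ is beaten at time 3 by the choice $1/2$, in each case at the same state. Therefore $X^e=\emptyset$, and $X^o=X^w=\emptyset$ by Corollary 3.2.

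To summarize, (TCR) makes efficiency, overtaking optimality and weakly overtaking optimality equivalent, but the common optimal set may be empty. It is non-empty and compact if, in addition, the mappings $s_N$ are open. Under (BTR), with discounted period costs tending uniformly to zero, both equivalence and existence hold with no further assumption.
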